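\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^+(#1)}
\newcommand{\nbody}[1]{\mathit{body}^-(#1)}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\up}{^{\uparrow}}
\newcommand{\VV}{2\mathrm{V}}
\newcommand{\LL}{2\Lambda}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\bl}{\mathsf{bl}}

\title{Logic Programs with Fixed Preference Orders:\\
How Many Answer Sets Can Remain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many preferred answer sets a logic program can have when only
the preference order on its rules is known. We consider static orders under
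the semantics of Delgrande, Schaub and Tompits. For a finite partial order
$P$, let $\pi(P)$ be the largest product of block sizes in a partition of
$P$ into antichains. We prove that a disjunction-free program whose rules
are ordered by $P$ has at most $\pi(P)$ preferred answer sets. The bound is
attained whenever $P$ avoids two six-element suborders, and hence for all
interval orders and all orders of width at most three. For every $P$, some
program has at least $\pi(P)^{\theta}$ preferred answer sets, where
$\theta=\log_9 8>0.946$, and this exponent cannot be raised. The known
bounds for unordered and for totally ordered programs are the two extreme
cases. We also classify the existence problem for preferred answer sets over
every infinite class of orders closed under suborders. Without disjunction,
it is polynomial if $\pi$ is bounded and NP-complete otherwise. With
disjunction, it is NP-complete if the width is bounded and
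$\Sigma_2^p$-complete otherwise.
\end{abstract}

\section{Introduction}

Priorities are attached to default rules in order to reduce the number of
competing outcomes, but they are seldom complete. Suppose that a hospital
merges sixty rules supplied by its departments. Each department ranks its own
rules, and nobody ranks rules from different departments. How much ambiguity
can remain? For two departments with $57$ and $3$ rules, the worst case turns
out to be $8$ outcomes. For two departments with thirty rules each, it is
$2^{30}$. For three departments with twenty rules each, it is $3^{20}$,
exactly as if no rule had been ranked at all.

We study this question for the ordered logic programs of Delgrande, Schaub
and Tompits~\cite{dst00}. Their translation lets a rule apply only after
every higher rule has been applied or blocked. The order thus acts as a
schedule, and its shape should limit what any program can do under it. We
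therefore fix the order and let the rules vary.

Two cases are known. Without preferences, $n$ rules have at most $3^{n/3}$
answer sets, and Cholewi\'nski and Truszczy\'nski~\cite{ct99} determined the
exact maximum. Under a total order, at most one answer set is
preferred~\cite{sw03}. We give one bound that covers every partial order.
For disjunction-free programs, it is exact on all orders that avoid two
particular six-element suborders. On the remaining orders it determines the
logarithm of the maximum to within six percent; we do not obtain the exact
value for all of them.

The same quantity governs the cost of computing preferred answer sets. For
disjunctive programs, to which the translation also applies~\cite{dst00}, a
different feature of the order matters: bounded width brings the existence
problem down from the second level of the polynomial hierarchy to NP.

After fixing notation, we state the bounds and illustrate them. We then prove
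them and draw consequences for complexity. Disjunctive programs are treated
next. The last two sections discuss earlier work and what remains open.

\section{Definitions and Notation}

A \emph{rule} $r$ has the form
\[
L_0\leftarrow L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n,
\]
where the $L_i$ are propositional literals. We write $\head r=L_0$,
$\pbody r=\{L_1,\dots,L_m\}$ and $\nbody r=\{L_{m+1},\dots,L_n\}$. The
members of $\pbody r$ are the \emph{prerequisites} of $r$. A set $X$
\emph{defeats} $r$ if it meets $\nbody r$. The rule is \emph{generating} for
$X$ if $\pbody r\subseteq X$ and $X$ does not defeat $r$. Programs are finite,
and are disjunction-free until Section~\ref{sec:further}. The reduct $\Pi^X$
and answer sets are as in~\cite{gl91}. We consider only consistent answer
sets. No answer set of a program properly contains another.

An \emph{order} is a finite set with a strict partial order $<$. Suborders
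are always induced. We write $p\parallel q$ if $p$ and $q$ are distinct and
incomparable. The \emph{width} is the largest size of an antichain.
A \emph{program on} an order $P$ has one rule for each element of $P$, and we
identify the rule with the element. Here $r<r'$ means that $r'$ has the
higher priority. Our upper bounds allow the same rule to sit at several
elements, while our constructions use distinct rules.

We take the characterisation in \cite[Theorem~4]{dst00} as our definition.

\begin{definition}\label{def:pref}
An answer set $X$ of a program on $P$ is \emph{preferred} if its generating
rules have an enumeration $r_1,\dots,r_k$ such that, for all $i$ and $j$:
\begin{enumerate}
\item $\pbody{r_i}\subseteq\{\head{r_l}\mid l<i\}$;
\item if $r_i<r_j$, then $j<i$; and
\item if $r_i<r$ and $r$ is not generating, then $\pbody r\not\subseteq X$
or $\{\head{r_l}\mid l<i\}$ defeats $r$.
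\end{enumerate}
\end{definition}

This can be tested in polynomial time by building the enumeration greedily,
since a rule that may be listed remains so when others are listed first.

\section{Logic Programs on a Fixed Order}

We compare a logical quantity with a combinatorial one.

\begin{definition}
Let $P$ be an order. By $f(P)$ we denote the largest number of preferred
answer sets of a program on $P$. The \emph{value} of a partition of $P$ into
antichains is the product of the sizes of its blocks. By $\pi(P)$ we denote
the largest such value, with $\pi(\emptyset)=1$.
\end{definition}

Passing to a suborder does not increase $\pi$. Our main result is the
following bound.

\begin{theorem}\label{thm:upper}
For every order $P$, we have $f(P)\le\pi(P)$.
\end{theorem}

To see where the product comes from, call a partition $A_1,\dots,A_m$ of $P$
a \emph{layering} if $p>q$ implies that $p$ lies in a strictly earlier block
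than $q$. Its blocks are antichains. For $p\in A_i$, take the rule with head
$x_p$ and body $\{\naf x_q\mid q\in A_i,\ q\ne p\}$. The answer sets choose
one atom from each layer. Listing the generating rules layer by layer shows
that all of them are preferred. Hence
\begin{equation}\label{eq:layer}
f(P)\ge |A_1|\cdots|A_m|\qquad\text{for every layering of }P.
\end{equation}

Not every partition into antichains can be turned into a layering. As an
illustration, let $\LL$ be the six-element order whose only relations are
\[
a>b_1,\quad a>b_2,\quad b>a_1,\quad b>a_2,
\]
and let $\VV$ be its reverse. The blocks $\{a,a_1,a_2\}$ and $\{b,b_1,b_2\}$
give $\pi(\LL)=9$, but each has to wait for the other. The layering
$\{a,b\},\{a_1,a_2,b_1,b_2\}$ has value $8$. The next result shows that a loss
can occur only in the presence of one of these two orders, and that on a
logarithmic scale it is never worse than here.

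\begin{theorem}\label{thm:lower}
Let $\theta=\log_9 8$.
\begin{enumerate}
\item If $P$ contains neither $\LL$ nor $\VV$, then $f(P)=\pi(P)$.
\item For every order $P$, we have $\pi(P)^\theta\le f(P)\le\pi(P)$.
\item We have $f(\LL)=8=\pi(\LL)^\theta$, so $\theta$ cannot be increased.
\end{enumerate}
\end{theorem}

Both excluded orders have width four, so Part~1 covers all orders of width at
most three. This gives the numbers in the introduction. Both also contain two
mutually incomparable two-element chains, so Part~1 covers all interval
orders. These include the orders obtained from numerical ranks or from
intervals of possible ranks.

\section{Properties of Programs on a Fixed Order}

The upper bound is proved by case distinctions on atoms. We first show that
fixing atoms leaves a problem of the same kind on a suborder. We then estimate
how much $\pi$ drops on that suborder.

\subsection*{Fixing atoms}

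For the upper bound, we may regard literals as atoms. We count a larger family
than the preferred answer sets, namely the W-preferred answer sets
of~\cite{sw03}, in the following form.

\begin{definition}
A set $X$ of atoms is \emph{admissible} if it contains the heads of all its
generating rules and has a \emph{witness}. A witness is a sequence
$s_1,\dots,s_k$ of generating rules whose heads list $X$ without repetition,
such that, for every $i$ and $X_i=\{\head{s_j}\mid j<i\}$:
\begin{description}
\item[(W1)] $\pbody{s_i}\subseteq X_i$; and
\item[(W2)] if $r>s_i$, then $\pbody r\not\subseteq X$, or $X_i$ defeats $r$,
or $\head r\in X_i$.
\end{description}
By $g(P)$ we denote the largest number of admissible sets of a program on $P$.
\end{definition}

Admissible sets are answer sets. A preferred answer set is admissible: in its
enumeration, keep the first rule for each head. Thus $f\le g$, and we shall
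prove $g\le\pi$.

\begin{lemma}\label{lem:res}
Let $\Pi$ be a program on $P$ and $I$ a set of atoms. Let $W\subseteq P$
contain every rule that has its head in $I$ or is defeated by $I$. Obtain
$\Pi'$ on $P\setminus W$ by deleting $W$ and erasing the atoms of $I$ from all
prerequisites. Suppose that $X\supseteq I$ is admissible for $\Pi$ and that
every generating rule in $W$ has its head in $I$. Then $X\setminus I$ is
admissible for $\Pi'$.
\end{lemma}

\begin{proof}
A rule outside $W$ is generating for $X$ iff its new version is generating for
$X\setminus I$. Its head is then in $X\setminus I$. From a witness for $X$,
drop the rules with heads in $I$. The remaining rules lie outside $W$ and
satisfy (W1). Each alternative of (W2) persists for $r\notin W$, because
neither $\nbody r$ nor $\head r$ involves $I$.
\end{proof}

Call $P$ \emph{loose} if it has a permutation $\sigma$ with
$\sigma(p)\parallel p$ for all $p$. In a loose order, every singleton block
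can be put to use.

\begin{lemma}\label{lem:single}
If $P$ is loose, then a partition of $P$ into antichains with at least $s$
singleton blocks has value at most $(3/4)^s\pi(P)$.
\end{lemma}

\begin{proof}
Consider first an odd cycle in the graph of the relation $\parallel$. Its
vertices can be partitioned into antichains, one of size three and the others
of size two. This is clear for a triangle. A longer odd cycle has a chord:
otherwise its vertices form an order of width two, and Dilworth's theorem
would two-colour the cycle. The chord leaves a shorter odd cycle and a path
with an even number of vertices, so induction applies.

Now let $\{z_0\}$ be a singleton block. Take a maximal sequence
$z_0,b_1,z_1,\dots,b_i,z_i$ of distinct elements in which
$b_j=\sigma(z_{j-1})$ and each $\{b_j,z_j\}$ is a block. Put $b=\sigma(z_i)$.
Since $\sigma$ is injective, $b$ is none of the $b_j$.

If $b=z_j$, then $z_j,b_{j+1},\dots,b_i,z_i$ is an odd cycle. Partition it as
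above, and form the pairs $\{z_{l-1},b_l\}$ for $1\le l\le j$. This removes
one singleton and multiplies the value by $3/2$.

Otherwise $b$ is outside the sequence, in a block of some size $k\ne2$. Take
$b$ out of that block, and form $\{z_i,b\}$ and the pairs $\{z_{l-1},b_l\}$
for $1\le l\le i$. If $k\ge3$, this removes one singleton and multiplies the
value by $2(k-1)/k\ge4/3$. If $k=1$, it removes two singletons and multiplies
the value by $2\ge(4/3)^2$. Repeat until no singleton is left.
\end{proof}

We use these lemmas under the following hypothesis on $P$:
\begin{equation}\tag{H}
g(Q)\le\pi(Q)\quad\text{for every proper suborder $Q$ of $P$.}
\end{equation}
Given a program on $P$, a \emph{case} fixes the truth values of some atoms.
It \emph{removes} the rules whose head is fixed, those defeated by a true
atom, and those with a false prerequisite. If $W\ne\emptyset$ is the set of
removed rules, the \emph{weight} of the case is $\pi(P\setminus W)/\pi(P)$.
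By (H) and Lemma~\ref{lem:res}, with $I$ the set of true atoms, at most
$\pi(P\setminus W)$ admissible sets agree with the case. So if some cases
cover all admissible sets, the number of these sets is at most $\pi(P)$ times
the total weight.

Suppose that $P$ is loose, and that $W$ contains disjoint antichains
$A_1,\dots,A_j$ and $s$ further elements. Add these antichains and singletons
to an optimal partition of the rest of $P$. Lemma~\ref{lem:single} then gives
\begin{equation}\label{eq:weight}
\frac{\pi(P\setminus W)}{\pi(P)}\le\frac{(3/4)^s}{|A_1|\cdots|A_j|}.
\end{equation}

It follows that programs close to the bound have a simple form.

\begin{lemma}\label{lem:normal}
Let $P$ be loose and satisfy {\rm(H)}. Let $\Pi$ be a program on $P$ with more
than $\frac{63}{64}\pi(P)$ admissible sets. Then every head belongs to some
but not all admissible sets, distinct rules have distinct heads, and no rule
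has a prerequisite.
\end{lemma}

\begin{proof}
In each of the following situations there would be at most $\frac34\pi(P)$
admissible sets, so none of them occurs.
\begin{itemize}
\item Some rule $r$ is generating for no admissible set. Use
Lemma~\ref{lem:res} with $I=\emptyset$ and $W=\{r\}$.
\item Some head $q$ belongs to all admissible sets. Use the single case
``$q$ true''.
\item Some head $q$ occurs in no body of a rule with another head. The cases
``$q$ true'' and ``$q$ false'' then leave the same program $\Pi'$, and
$X\mapsto X\setminus\{q\}$ is injective on answer sets.
\end{itemize}
This proves the first assertion.

Next, the admissible sets cannot be covered by two cases of which one removes
at least two rules and the other at least three. Their total weight would be
at most $\frac9{16}+\frac{27}{64}=\frac{63}{64}$. If two rules had head $q$,
then ``$q$ true'' and ``$q$ false'' would be such cases, since $q$ occurs in
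the body of a third rule. So heads are distinct, and we identify rules with
their heads.

Suppose that some rule has a prerequisite. It occurs in the witness of some
admissible set $X_0$. Let $z$ be the first rule of that witness with a
prerequisite, say $y$. Then $y$ has no prerequisites. Let $K$ be the set of
heads in $\nbody y$. An admissible set contains $y$ iff it avoids $K$. Hence
$K\neq\emptyset$, and $y,z\notin K$ because $y,z\in X_0$. If $|K|\ge2$, the
case ``$y$ true, $K$ false'' removes at least three rules, and ``$y$ false''
removes $y$ and $z$. If $K=\{x\}$, then ``$y$ true, $x$ false'' removes at
least two rules, and ``$y$ false, $x$ true'' removes $x$, $y$ and $z$. Both
possibilities have just been excluded.
\end{proof}

\subsection*{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P$ be a smallest order with $g(P)>\pi(P)$, and let $\Pi$ be a program on
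$P$ with more than $\pi(P)$ admissible sets. Then $|P|\ge2$ and (H) holds.
Every family of cases covering the admissible sets has total weight greater
than $1$.

\medskip\noindent
\emph{Step 1: no element is comparable with all the others.}
Otherwise $P$ splits into nonempty parts $U$ and $D$, with all of $U$ above
all of $D$. Let $X$ be admissible. Take the longest initial segment of its
witness that lies in $U$, and let $Y$ be the set of heads of this segment.

Every rule of $U$ that is generating for $X$ or for $Y$ has its head in $Y$.
This is clear if $Y=X$. Otherwise it follows from (W2) for the first witness
rule in $D$. Consequently $Y$ is admissible for the restriction of $\Pi$ to
$U$, with the initial segment as witness. So there are at most $\pi(U)$
possibilities for $Y$.

For each of them, apply Lemma~\ref{lem:res} with $I=Y$, where $W$ consists of
$U$ and the rules that have their head in $Y$ or are defeated by $Y$. This
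leaves at most $\pi(D)$ possibilities for $X$. But $\pi(U)\pi(D)\le\pi(P)$, a
contradiction.

\medskip\noindent
\emph{Step 2: $P$ is loose.}
Let $N(S)$ be the set of all $p$ such that $p\parallel q$ for some $q\in S$.
If $P$ is not loose, Hall's theorem gives an inclusion-minimal $S$ with
$|N(S)|<|S|$. The set $S'=S\setminus N(S)$ has
$N(S')\subseteq N(S)\setminus S$, so $|N(S')|<|S'|$, and therefore $S'=S$.
Thus $S$ is disjoint from $B=N(S)$. By Step~1, $B\ne\emptyset$.

Choose $z\in S$. By minimality and Hall's theorem, the elements of
$S\setminus\{z\}$ have distinct incomparable partners in $B$. These exhaust
$B$, because $|B|<|S|$. Every element of $S$ forms a singleton block in every
partition of $P\setminus B$ into antichains. Adding the partners gives
$\pi(P)\ge2^{|B|}\pi(P\setminus B)$. So the at most $2^{|B|}$ cases that fix
the heads of the rules in $B$ have total weight at most $1$, a contradiction.

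\medskip\noindent
\emph{Step 3: passing to a graph.}
Now (\ref{eq:weight}) and Lemma~\ref{lem:normal} apply. Identify rules with
their heads, and call two of them adjacent if one occurs in the negative body
of the other. There are no loops, and admissible sets are independent in this
graph. Let $K(v)$ be the set of neighbours of $v$ that are not below $v$. For
every admissible $X$,
\begin{equation}\label{eq:kill}
v\notin X\quad\text{implies}\quad K(v)\cap X\ne\emptyset.
\end{equation}
Indeed, $v$ is then defeated, so it has a neighbour in $X$. By (W2), the first
such neighbour in the witness is not below $v$. From here on, a case that
makes a vertex true also makes its neighbours false. Cases that agree with no
admissible set are discarded.

\medskip\noindent
\emph{Step 4: every vertex $v$ has degree at most three, and $|K(v)|\ge2$.}
If the degree is at least four, then ``$v$ true'' and ``$v$ false'' have total
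weight at most $(3/4)^5+3/4<1$.

Since $v$ is missing from some admissible set, $K(v)\ne\emptyset$. Suppose
that $K(v)=\{z\}$. Every admissible set then contains exactly one of $v$ and
$z$, which gives two cases. If $z\parallel v$, each has weight at most $1/2$.
If $z>v$, the case ``$z$ true'' also fixes a member of $K(z)$, which cannot be
$v$. The total weight is then at most $\frac{27}{64}+\frac9{16}<1$.

\medskip\noindent
\emph{Step 5: no set $K(v)$ consists of exactly two vertices, both
incomparable with $v$.}
Suppose that $K(v)=\{z_1,z_2\}$ is such a set. By (\ref{eq:kill}), the
following cases cover all admissible sets:
\[
C_1:\ v\text{ true};\qquad C_2:\ z_1\text{ true};\qquad
C_3:\ z_2\text{ true},\ z_1\text{ false}.
\]
Each fixes at least three vertices, including the incomparable pair
$\{v,z_1\}$. By (\ref{eq:weight}), such a case has weight at most
$\frac{48}{128}$, $\frac{36}{128}$ or $\frac{27}{128}$ if it fixes at least
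three, four or five vertices, respectively.
\begin{itemize}
\item Let $z_1,z_2$ be adjacent and incomparable. Each case fixes the
antichain $\{v,z_1,z_2\}$, so the total weight is at most $1$.
\item Let $z_1,z_2$ be adjacent and comparable, say $z_1>z_2$. By Step~4,
$K(z_1)=\{v,y\}$ for a fourth vertex $y$. It is false in $C_2$, and by
(\ref{eq:kill}) we may fix it to be true in $C_3$. The total weight is at most
$(48+36+36)/128<1$.
\item Let $z_1,z_2$ be nonadjacent. Then $z_2$ has a neighbour
$y_2\notin\{v,z_1\}$, so $C_3$ fixes at least four vertices. If $z_1$ has
degree three, the total weight is again at most $(48+36+36)/128$. Otherwise
$z_1$ has exactly one neighbour $y_1\ne v$, which we may fix to be true in
$C_3$. Either $y_1=y_2$ and $C_3$ is discarded, or $C_3$ fixes at least five
vertices. The total weight is at most $(48+48+27)/128<1$.
\end{itemize}

\noindent
\emph{Step 6: the contradiction.}
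If some vertex has a neighbour below it, choose a maximal such vertex $v$.
It has no neighbour above it. By Step~4, $K(v)$ consists of exactly two
vertices incomparable with $v$, contrary to Step~5. So all edges join
incomparable vertices, and by Steps~4 and~5 all degrees equal three.

Let $v$ have neighbours $z_1,z_2,z_3$. If two of them are adjacent, then
``$v$ true'' fixes two disjoint incomparable pairs. Together with
``$v$ false'', this gives total weight at most $\frac14+\frac34=1$.

Otherwise use the cases ``$v$ true'', ``$z_1$ true'', and
``$z_i$ true, $z_1$ false'' for $i=2,3$. The first two have weight at most
$\frac{36}{128}$ each. Each of the last two fixes the pairs $\{v,z_1\}$ and
$\{z_i,y\}$ and a fifth vertex $y'$, where $y,y'$ are the neighbours of $z_i$
other than $v$. Its weight is at most $\frac{24}{128}$. The total is at most
$\frac{120}{128}<1$, which completes the proof.
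\end{proof}

\subsection*{Attaining the bound}

In view of (\ref{eq:layer}), we need to convert partitions into layerings.
Call a partition into antichains \emph{small} if all its blocks are pairs or
triples.

\begin{lemma}\label{lem:layer}
Consider a small partition of an order $Q$. Suppose that
\begin{enumerate}
\item[(i)] $Q$ contains neither $\LL$ nor $\VV$; or
\item[(ii)] no small partition of $Q$ has fewer triples.
\end{enumerate}
Then $Q$ has a layering with the same block sizes.
\end{lemma}

\begin{proof}
We use induction on the number of blocks, and consider only partitions with
the given block sizes. Under (ii), elements of two different triples are
always comparable, since otherwise the two triples could be replaced by three
pairs.

Let $A\up$ be the set of elements strictly above some element of $A$. Choose
a partition and a block $A$ of it that minimise $|A\up|$. Each hypothesis
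passes to $Q\setminus A$, so we may assume that the other blocks form a
layering of $Q\setminus A$. If $A\up=\emptyset$, put $A$ first and we are
done. We assume $A\up\ne\emptyset$ and derive a contradiction.

Let $E$ be any block with $|E\up|=|A\up|$, and let $F$ be a block meeting
$E\up$. Put $F^+=F\cap E\up$ and $E^+=E\cap F\up$. Let $E^-$ be the set of
elements of $E$ below some element of $F$. As $E$ and $F$ are antichains, no
element of one lies both above and below elements of the other. Hence, for
$E^+\subseteq D\subseteq E\setminus E^-$, both $F^+\cup D$ and its complement
in $E\cup F$ are antichains. Moreover,
$(F^+\cup D)\up\subseteq E\up\setminus F^+$. By minimality,
\begin{equation}\label{eq:exchange}
|F^+|+|D|\notin\{|E|,|F|\}\qquad\text{for every such }D.
\end{equation}

We claim that $|E^-|>|F^+|$. If not, the largest $D$ gives
$|F^+|+|D|\ge|E|$. By (\ref{eq:exchange}), the number $t=|F^+|+|E^+|$ then
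satisfies $t>|E|$ and $t\ne|F|$. Since blocks have size two or three, this
forces $t>|F|$. In particular $E^+\ne\emptyset$, so $|F^+|<|F|$. Also
$|E^+|<|E|$. The only possibility is $|E|=|F|=3$ and $|E^+|=|F^+|=2$. Then
$E\cup F$ is a copy of $\VV$, and its two minimal elements are incomparable
members of different triples. This contradicts both (i) and (ii), and proves
the claim.

Let $L$ be the first layer of $Q\setminus A$. Then $L\up\subseteq A$, so the
elements of $L\up$ are maximal in $Q$. Also $|L\up|\ge|A\up|\ge1$. Apply the
claim to $E=A$ and a block $F$ meeting $A\up$:
\[
1\le|F^+|<|E^-|\le|A|-|L\up|\le2.
\]
It follows that $A=\{c,c',c''\}$, $L\up=\{c\}$ and $A\up=\{s\}$, where
$s\in F$ lies above $c'$ and $c''$. Both $s$ and $c$ are maximal.

Taking $D=\{c\}$ in (\ref{eq:exchange}) shows that $F$ is a triple. Since
$s\parallel c$, this contradicts (ii). Finally, $|L\up|=|A\up|$, so the claim
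also applies to $E=L$ and $F=A$. Thus $c$ lies above two elements $l,l'$ of
$L$. The only element above $c'$ or $c''$ is $s$, and the only element above
$l$ or $l'$ is $c$. These six elements form a copy of $\LL$, contradicting~(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a partition of value $\pi(P)$. Since $2(k-2)\ge k$ for $k\ge4$, we may
assume that its blocks have size at most three. Let $Q$ be the union of its
pairs and triples. Every layering of $Q$ extends to one of $P$ with the same
value. To see this, insert the missing elements one at a time, each as a new
layer just after the last layer containing an element above it, or at the
front if there is none. By transitivity, all elements below it come later.

Part~1 now follows from Lemma~\ref{lem:layer}(i), (\ref{eq:layer}) and
Theorem~\ref{thm:upper}.

For Part~2, note that every small partition of $Q$ has value between
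$2^{|Q|/2}$ and $3^{|Q|/3}$. Apply Lemma~\ref{lem:layer}(ii) to one with the
fewest triples. This gives
$f(P)\ge2^{|Q|/2}=(3^{|Q|/3})^\theta\ge\pi(P)^\theta$.

For Part~3, suppose that a program on $\LL$ has nine admissible sets. The
order is loose, and (H) has now been proved, so Lemma~\ref{lem:normal}
applies. As there are no prerequisites, every admissible set is nonempty, and
by (W2) its witness begins with one of the two maximal rules. Each of these
has another head in its negative body, since its own head is missing from some
admissible set. Fixing the first head to be true and that other head to be
false leaves at most four rules, and hence at most four admissible sets. So
there are at most eight in all, a contradiction. The value $8$ is attained by
(\ref{eq:layer}).
\end{proof}

\subsection*{Complexity}

The next result shows that $\log f(P)$ also measures, up to a constant
factor, how much search the order leaves.

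\begin{theorem}\label{thm:alg}
\leavevmode
\begin{enumerate}
\item All preferred answer sets of a program of size $\ell$ on $P$ can be
listed in time $f(P)^2\,\ell^{O(1)}$.
\item Given $P$ and a CNF with $v$ variables and $m$ clauses, where
$v+m\le\frac12\log_2f(P)$, one can construct in polynomial time a program on
$P$ whose preferred answer sets correspond bijectively to the satisfying
assignments.
\end{enumerate}
\end{theorem}

\begin{proof}
Build a layering by repeatedly removing two maximal elements, or the unique
maximal element if there is only one. Let $B$ be the union of the pairs
obtained, and let $p$ be their number. The singletons form a chain $C$, and
$2^p\le f(P)$ by (\ref{eq:layer}).

For each $G\subseteq B$, start with the set $S$ of heads of $G$ and scan $C$
from the top. When a rule is generating for the current $S$, add its head to
$S$. We claim that this produces the preferred answer set $X$ if $G$ is the
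set of its generating rules in $B$.

Suppose that the scan has accepted exactly the generating rules of $X$ before
reaching $r$. If $r$ is generating for $X$, its prerequisites are heads of
earlier rules in the enumeration of Definition~\ref{def:pref}. These rules lie
in $B$ or above $r$, so $r$ is accepted. Conversely, suppose that $r$ is
accepted but is not generating for $X$. Then $\pbody r\subseteq X$ and $X$
defeats $r$. The first rule in the enumeration whose head defeats $r$ has its
head outside $S$, so it lies in $C$ below $r$. This contradicts Condition~3.

Testing the $4^p\le f(P)^2$ candidates proves Part~1. It also shows that
$f(P)\le4^p$, so $v+m\le p$ in Part~2. For each variable $x$, put the rules
$x\leftarrow\naf\bar x$ and $\bar x\leftarrow\naf x$ on one of the pairs. For
the $j$th clause, put on some unused element the rule
\begin{equation}\label{eq:clause}
e_j\leftarrow y_1,\dots,y_k,\naf e_j,
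\end{equation}
where the $y_i$ represent the complements of its literals. On every remaining
element $q$, put $d_q\leftarrow d_q$. The answer sets correspond to the
satisfying assignments. In each of them, every rule other than the rules for
the variables has a false prerequisite. Listing the generating rules by layers
therefore shows that all answer sets are preferred.
\end{proof}

We regard orders up to isomorphism, and call a class of orders
\emph{hereditary} if it is closed under suborders. Its \emph{existence
problem} asks whether a given program on an order from the class has a
preferred answer set.

\begin{corollary}\label{cor:dich}
The existence problem of a hereditary class is solvable in polynomial time if
$\pi$ is bounded on the class, and is NP-complete otherwise.
\end{corollary}

\begin{proof}
The bounded case follows from Theorems~\ref{thm:upper} and~\ref{thm:alg}, and
membership in NP is clear. If $\pi$ is unbounded, the class has members with
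arbitrarily many disjoint incomparable pairs $(x_i,y_i)$. Colour each $i<j$ by
the relations between $x_i,y_i$ and $x_j,y_j$. There are at most $3^4$
colours. By Ramsey's theorem, some fixed colour admits arbitrarily long
monochromatic sequences of pairs. By heredity, the class contains for every
$t$ the order $P_t$ formed by $t$ pairs related according to that colour.
This order can be constructed in time polynomial in $t$, and
$f(P_t)\ge2^{\theta t}$. Apply Theorem~\ref{thm:alg}(2) with $t=3(v+m)$.
\end{proof}

\section{Further Issues and Refinements}\label{sec:further}

First, our upper bounds were proved for admissible sets. So
Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold for the more liberal
W-preference of~\cite{sw03}.

Second, it is observed in~\cite{dst00} that the translation accepts
disjunctive heads. We now determine what the order does in that setting. For a
static order, after the facts describing the order have been evaluated, the
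translation consists of the following rules for each $r$:
\[
\begin{array}{l@{\qquad}l}
\head r\leftarrow\ap(r) & \ap(r)\leftarrow\ok(r),\body r\\
\bl(r)\leftarrow\ok(r),\naf L^+ & \bl(r)\leftarrow\ok(r),L^-\\
\ok'(r,r_i)\leftarrow\ap(r_i) & \ok'(r,r_i)\leftarrow\bl(r_i)\\
\multicolumn{2}{l}{\ok(r)\leftarrow\ok'(r,r_1),\dots,\ok'(r,r_k).}
\end{array}
\]
Here $L^+\in\pbody r$, $L^-\in\nbody r$, and $r_1,\dots,r_k$ are the rules
above $r$. A disjunctive head is viewed as a nonempty set of literals. An
answer set is a consistent set that is minimal among the sets closed under its
reduct. The preferred answer sets are the restrictions of the answer sets of
the translation to the original language.

Fix a consistent set $X$ of original literals, and let $S\subseteq X$. Call a
rule $r$ \emph{settled at $S$} if $\pbody r\not\subseteq X$, or $S$ defeats
$r$, or $r$ is generating for $X$ and $\pbody r\subseteq S$. Call $S$
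\emph{$X$-closed} if it meets the head of every generating rule $r$ of $X$ for
which all rules $r'\ge r$ are settled at $S$.

\begin{lemma}\label{lem:disj}
The set $X$ is preferred iff $X$ is $X$-closed and no proper subset of $X$ is
$X$-closed.
\end{lemma}

\begin{proof}
Only original literals occur under $\mathit{not}$, so the reduct of the
translation depends only on $X$. Let $\hat S$ consist of $S$ and the new atoms
derivable from $S$ by those rules of the reduct that have new atoms as heads.
By induction from the top of the order, $\hat S$ contains $\ap(r)$ or $\bl(r)$
iff all $r'\ge r$ are settled at $S$. It contains $\ap(r)$ iff, in addition,
$r$ is generating for $X$. Hence $\hat S$ is closed under the reduct iff $S$
is $X$-closed. Any set closed under the reduct with original part $S$ contains
$\hat S$, and $S$ is then $X$-closed. Since $\hat S\subseteq\hat X$, the lemma
follows.
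\end{proof}

All rules are settled at $X$, and every subset of $X$ closed under $\Pi^X$ is
$X$-closed. So preferred answer sets are still answer sets of the original
program $\Pi$. On an antichain, the two notions coincide.

The order can, however, obstruct reasoning by cases. Put $a\vee b\leftarrow$
above the incomparable rules $a\leftarrow b$ and $b\leftarrow a$. The only
answer set $X=\{a,b\}$ is preferred. If $a\leftarrow b$ is ranked above
$b\leftarrow a$, then $\{a\}$ becomes $X$-closed, and the opposite ranking
makes $\{b\}$ $X$-closed. So $X$ is preferred under no total extension of the
order. This effect makes minimality easy to check under narrow orders.

\begin{theorem}\label{thm:disj}
For a disjunctive program of size $\ell$ on an order of width $w$, one can
decide in time $\ell^{O(w)}$ whether a given set of its literals is a
preferred answer set. For an infinite hereditary class of orders, the
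existence problem for disjunctive programs is NP-complete if the width is
bounded on the class, and $\Sigma_2^p$-complete otherwise.
\end{theorem}

\begin{proof}
Suppose that $S\subsetneq X$ is $X$-closed, and choose $b\in X\setminus S$.
Let $A$ be the set of maximal rules among those not settled at $S$. Then
$|A|\le w$. For $r\in A$, let $E_r$ consist of one prerequisite outside $S$ if
$r$ is generating for $X$, and let $E_r=\nbody r$ otherwise. Put
\[
S'=X\setminus\Bigl(\{b\}\cup\bigcup_{r\in A}E_r\Bigr).
\]
Then $S\subseteq S'\subsetneq X$. Rules settled at $S$ are settled at $S'$,
and the rules of $A$ remain unsettled. So $S'$ is required to meet the same
heads as $S$, and is therefore $X$-closed. There are only $\ell^{O(w)}$ sets
of the form $S'$. By Lemma~\ref{lem:disj}, it suffices to test these sets and
$X$ itself.

For bounded width, this gives membership in NP. By Dilworth's theorem, an
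infinite hereditary class of bounded width contains all chains. Given a CNF,
put the facts $x\vee\bar x\leftarrow$ and the rules (\ref{eq:clause}) on a
chain. The answer sets correspond to the satisfying assignments. For each of
them, all rules are settled at every subset, so each is preferred. This proves
NP-hardness.

A hereditary class of unbounded width contains all antichains. Existence of
answer sets for disjunctive programs is $\Sigma_2^p$-complete~\cite{eg95},
which gives hardness. Membership follows because the translation is
polynomial.
\end{proof}

\section{Comparison with Related Work}

The closest earlier result is that of Cholewi\'nski and
Truszczy\'nski~\cite{ct99}. Their exact maximum for $n$ unordered rules is
$\pi$ of an $n$-element antichain, and they also describe the extremal
programs. The program that we place on a single layer is their canonical
program. Lemma~\ref{lem:res} adapts to preferences the simplification step
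that they use, which they credit to Dix and to Subrahmanian, Nau and Vago.
Uniqueness under total orders is Theorem~7 of Schaub and Wang~\cite{sw03}. We
know of no earlier bound for the orders between these extremes.

The bound $3^{n/3}$ goes back to the theorem of Moon and Moser on maximal
independent sets~\cite{mm65}. Branching on a vertex and its neighbours is
standard in that area; see~\cite{wood11}. There are refinements for
triangle-free graphs~\cite{ht93}, in terms of vertex covers and
matchings~\cite{ht19}, and in terms of induced triangle matchings~\cite{pp23}.
These restrict the graph of conflicts. In our setting the conflicts are
arbitrary, and only the order in which they are resolved is given.

Several tools have other sources. Step~2 is a crown reduction in the sense
of~\cite{cfj04}. Lemma~\ref{lem:single} uses alternating paths as in the
theory of packing edges and triangles~\cite{hk84}. For partitions into pairs,
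Lemma~\ref{lem:layer} is the link between matchings and two-processor
schedules found by Fujii, Kasami and Ninomiya~\cite{fkn69}. Schedules for
interval orders are studied in~\cite{py79}.

NP-completeness over arbitrary orders is shown in~\cite{dst00,dst03}.
Rintanen~\cite{rin98} compares total and arbitrary priorities in several
default logics. Truszczy\'nski~\cite{tru11} classifies disjunctive programs by
the form of their rules, whereas Corollary~\ref{cor:dich} and
Theorem~\ref{thm:disj} leave the rules unrestricted. The remark on disjunction
in~\cite{dst00} is noted in~\cite{bfl02}, which develops a different
semantics.

\section{Conclusion}

For disjunction-free programs with static preferences, the order alone limits
the number of preferred answer sets to $\pi(P)$. This is the exact maximum
when $P$ avoids $\LL$ and $\VV$, and the maximum is always at least
$\pi(P)^{\log_9 8}$. Over infinite hereditary classes of orders, boundedness
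of $\pi$ separates polynomial time from NP-completeness. With disjunction,
boundedness of the width separates NP-completeness from
$\Sigma_2^p$-completeness.

We have not determined $f(P)$ for every order containing $\LL$ or $\VV$. In
all cases settled here it equals the largest value of a layering, and we do
not know whether this is always so. We also make no claim about dynamic
preferences or about the semantics of Brewka and Eiter~\cite{be99}.

\end{document}
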